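\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathrm{Var}}
\newcommand{\CC}{\mathrm{Cov}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\IS}{\mathrm{Int}(\mathcal{S})}
\newcommand{\cM}{\mathcal{M}_n}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\const}{\mathrm{const}}
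\newcommand{\mo}{m_{\mathrm{opt}}}
\newcommand{\law}{\stackrel{\mathscr{D}}{\longrightarrow}}

\title{Rebinning noise and the choice of the degree\\ for Bernstein density estimators on the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bernstein density estimator of degree $m$ on the $d$-dimensional simplex is usually regarded as a kernel estimator with bandwidth $m^{-1/2}$. We ask whether this analogy survives when $m$ is chosen from the data. We find, for every $d$, the joint limit law of the cross-validated degree and of the oracle degree, which minimizes a weighted integrated squared error. The kernel theory of Hall and Marron gives the right law for $d\le 2$ and fails for $3\le d\le 6$. The cause is a second source of noise, created by moving the bins whenever $m$ changes. For $d=3,4,5$, the two degrees fluctuate on a polynomially larger scale than predicted, and they are asymptotically independent. For $d=6$, they behave like the minimizers of a parabola plus a stationary Gaussian sequence. We also compute the regret of cross-validation for $d\le5$, and we show that averaging the criterion over neighboring degrees restores the kernel rate. Finally, in a local minimax sense, the oracle degree can be recovered exactly if and only if $d\ge3$.
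\end{abstract}

\section{The models}\label{sec:models}

Let $\cS=\{x\in[0,1]^d:\|x\|_1\le1\}$, and write $x_{d+1}=1-\|x\|_1$. The observations $X_1,\dots,X_n$ are independent with density $f$ on $\cS$. For $m\in\N$ and $y\in\IS$, put $k_i=\lceil my_i\rceil-1$ for $i\le d$ and $k_{d+1}=m-1-\sum_{i\le d}k_i$. Thus $y$ lies in the cube $(k/m,(k+1)/m]$. The Bernstein density estimator studied by Ouimet \cite{O21} is
\begin{equation}\label{eq:estimator}
\hat f_{n,m}(x)=\frac1n\sum_{j=1}^nK_m(x,X_j),\qquad K_m(x,y)=\frac{(m-1+d)!}{\prod_{i=1}^{d+1}k_i!}\prod_{i=1}^{d+1}x_i^{k_i}.
\end{equation}
With a slight abuse of language, we call $m$ its degree. Its mean is denoted by $f_m$.

Fix a weight function $w\ge0$. The integrated squared error and the least-squares cross-validation criterion are
\begin{align*}
Q_1(m)&=\ISE(m)=\int_{\cS}(\hat f_{n,m}-f)^2w,\\
Q_2(m)&=\CV(m)=\int_{\cS}\hat f_{n,m}^2\,w-\frac{2}{n(n-1)}\sum_{i\ne j}w(X_i)K_m(X_i,X_j).
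\end{align*}
The mean integrated squared error (MISE) is $M(m)=\EE[\ISE(m)]$. Fix $0<\eta<2/(d+4)$, let $\cM=[n^\eta,n]\cap\N$, and let $\hat m_a$ minimize $Q_a$ over $\cM$. Ties are always broken in favor of the smallest degree. We call $\hat m_1$ the \emph{oracle degree} and $\hat m_2$ the \emph{cross-validated degree}.

The estimator \eqref{eq:estimator} does two things to an observation. It rounds it to a grid of mesh $m^{-1}$, and then it spreads it over a distance of order $m^{-1/2}$. The rounding is much finer than the spreading. Accordingly, in the interior of $\cS$, the bias, the variance and the pointwise limit law are those of a kernel estimator with bandwidth $h\approx m^{-1/2}$, as noted in \cite{O21}. However, the whole grid moves when $m$ increases by one, and a selection rule must compare nearby values of $m$. This leads to our question: \emph{does the correspondence $m\approx h^{-2}$ also describe $\hat m_1$ and $\hat m_2$?}

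\section{Overview of the literature}\label{sec:literature}

Vitale \cite{V75} introduced \eqref{eq:estimator} for $d=1$, and Babu et al.\ \cite{BCC02} developed its large-sample theory. Tenbusch \cite{T94} treated the triangle. Ouimet \cite{O21} considered every dimension, derived a deterministic optimal degree of order $n^{2/(d+4)}$, and left data-driven selection for later work. Boundary behavior is the subject of \cite{O22}. Cross-validation has been applied to Bernstein estimators at least since Bouezmarni and Rolin \cite{BR07}, and Guan \cite{G16} proposed a change-point rule for a likelihood-based variant. We know of no limit law for a data-driven degree of \eqref{eq:estimator}, even when $d=1$.

Much more is known for kernel estimators. Least-squares cross-validation is due to Rudemo \cite{R82} and Bowman \cite{B84}, and Stone \cite{S84} proved its first-order optimality. Hall and Marron \cite{HM87a}, using the central limit theorem of Hall \cite{H84}, showed that both criteria are locally a parabola with a random slope. For $d=1$, they deduced that the oracle and cross-validated bandwidths are asymptotically normal with relative fluctuations $n^{-1/10}$, and that cross-validation loses an amount of order $n^{-1}$ against the oracle. See also Scott and Terrell \cite{ST87}. In dimension $d$, the relative stochastic fluctuations have order $n^{-d/(2d+8)}$; see Sain et al.\ \cite{SBS94} and Duong and Hazelton \cite{DH05}. Hall and Marron \cite{HM87b} showed for $d=1$ that no rule approaches the oracle bandwidth at a faster rate. Hall and Johnstone \cite{HJ92} found the efficiency bound and discussed the negative correlation between the two bandwidths.

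These arguments need the criterion to be smooth in the tuning parameter. For discrete families of models, Arlot and Lerasle \cite{AL16} computed the variance of increments of cross-validation criteria, and Maillard \cite{M21} obtained a local Brownian approximation for trigonometric estimators. The effect of binning on the accuracy of a kernel estimator was quantified by Hall and Wand \cite{HW96}. None of these results covers a smooth estimator whose grid moves with its bandwidth.

\section{Contribution, outline and notation}\label{sec:contribution}

\subsection{Contribution}

Let $\mu\asymp n^{2/(d+4)}$ be the location of the minimum of the MISE. We show that, near $\mu$, each criterion is a parabola with a random slope, plus a nearly stationary sequence with short memory in $m$. We call this sequence the \emph{rebinning noise}. It is smaller than the total stochastic error of the criterion by a factor $\mu^{-1/2}$, but it can still decide where the minimum falls. Theorem~\ref{thm:laws} gives the following sizes for $\hat m_a-\mu$.

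\begin{center}
\begin{tabular}{c|c|c|l}
$d$ & kernel prediction & actual size & joint limit\\\hline
$1,2$ & $\mu^{(4-d)/4}$ & $\mu^{(4-d)/4}$ & normal, negatively correlated\\
$3$ & $\mu^{1/4}$ & $\mu^{3/8}(\log n)^{-1/4}$ & normal, independent\\
$4$ & bounded & $\mu^{1/4}(\log n)^{-1/4}$ & normal, independent\\
$5$ & rounding only & $\mu^{1/8}(\log n)^{-1/4}$ & normal, independent\\
$6$ & rounding only & bounded & discrete\\
$\ge7$ & rounding only & rounding only &
\end{tabular}
\end{center}

The normal limits for $d=3,4,5$ come from extreme value theory. The regret of cross-validation departs from the kernel order $n^{-1}$ already for $d=2$ (Theorem~\ref{thm:regret}). The rebinning noise can be removed by averaging, which gives the kernel rate for estimating $\mu$ (Theorem~\ref{thm:average}). It can also be used to identify the oracle degree exactly, and this is possible precisely when $d\ge3$ (Theorem~\ref{thm:oracle}).

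All the results are asymptotic. The exponents that separate the regimes are small, and we make no claim about the sample sizes at which the regimes become visible.

\subsection{Outline}

Section~\ref{sec:results1} states the results for $\hat m_1$ and $\hat m_2$, and Section~\ref{sec:results2} those for two other selection rules. They are proved in Sections~\ref{sec:proofs1} and~\ref{sec:proofs2}. Section~\ref{sec:tools} contains the technical lemmas.

\subsection{Notation}

Limits are taken as $n\to\infty$. The positive constants $c,C$ and the implied constants may depend on $d,f,w,\eta$. The symbol ``$\const$'' stands for a quantity that may be random and may depend on $n$, but does not depend on $m$. We abbreviate ``with probability tending to one'' to ``w.h.p.''. The law of $X_1$ is $P$, the empirical measure is $P_n$, and $\bar\Phi$ is the standard normal tail function.

For a family of random variables $Y$ and numbers $u>0$, we write $Y\prec u$ if $\|Y\|_{L^p}\le C_{p,\e}\,n^\e u$ for all $p\ge2$ and $\e>0$, uniformly over the family. If the family has at most $n^C$ members, this implies $\max(|Y|/u)\prec1$. We use the same symbol for deterministic $Y$.

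We need two periodic functions,
\[
s(t)=t-\lceil t\rceil+\tfrac12,\qquad \beta(t)=\{t\}^2-\{t\}+\tfrac16,
\]
where $\{t\}$ is the fractional part. The function $s$ acts on vectors coordinatewise. For $\omega\in\IS$, let $\Sigma_\omega=\mathrm{diag}(\omega)-\omega\omega^\top$, and let $\phi_\alpha(v)=\phi_\alpha(\omega,v)$ be the $\mathcal N(0,\alpha\Sigma_\omega)$ density. Its derivatives $\nabla$ and $\partial_i$ are taken in $v$.

For a bounded symmetric function $G$ on $\IS^2$, put $\bar G(y)=\int G(y,z)f(z)\rd z$ and
\begin{gather*}
\tilde G(y,z)=G(y,z)-\bar G(y)-\bar G(z)+P\bar G,\qquad U(G)=n^{-2}\sum_{i\ne j}\tilde G(X_i,X_j),\\
\|G\|_{(m)}=m^{-d/2}\sup|G|+\sup_y\int|G(y,z)|f(z)\rd z.
\end{gather*}
Finally, $K_m^*\chi(y)=\int_{\cS}K_m(x,y)\chi(x)\rd x$.

\section{Results for the oracle and cross-validated degrees}\label{sec:results1}

As in \cite{O21}, let $\psi(x)=\big[(4\pi)^d\prod_{i=1}^{d+1}x_i\big]^{-1/2}$ and
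\[
b(x)=\frac{d(d-1)}2f(x)+\sum_{i=1}^d\Big(\frac12-x_i\Big)\partial_if(x)+\frac12\sum_{i,j=1}^d(\Sigma_x)_{ij}\,\partial_i\partial_jf(x).
\]
Put $A=\int\psi fw$ and $B=\int b^2w$. The following assumptions are in force in the rest of the paper:
\begin{itemize}
\item The density $f$ is infinitely differentiable on $\IS$.
\item The weight $w$ is infinitely differentiable with compact support in $\IS$, and $B>0$.
\end{itemize}
The density may be unbounded at the boundary, so the first assumption holds for all Dirichlet and logistic-normal densities. We have not tried to minimize the smoothness. The weight excludes boundary effects, which are a separate matter. Note that $A>0$, since otherwise $f$, and hence $b$, would vanish on the open set $\{w>0\}$. Define
\[
\mo=\Big(\frac{4Bn}{dA}\Big)^{2/(d+4)},\qquad\theta=\frac{d(d+4)A}{8}.
\]
We first need the MISE to a precision that distinguishes consecutive degrees.

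\begin{proposition}\label{prop:MISE}
Uniformly on $\cM$, $M(m)=(An^{-1}m^{d/2}+Bm^{-2})(1+\oo(1))$. Moreover, there is a deterministic real sequence $\mu=\mo+\OO(1)$ such that, uniformly on $\cI=[\mu/2,2\mu]\cap\N$,
\begin{equation}\label{eq:parabola}
M(m)=\const+\theta n^{-1}\mu^{d/2-2}\Big\{(m-\mu)^2+\OO\Big(\frac{1+|m-\mu|^3}{\mu}\Big)\Big\}.
\end{equation}
\end{proposition}

In particular, the minimizer of $M$ is within $1/2+\oo(1)$ of $\mu$. The relevant scales are
\[
e_n=n^{-1}\mu^{(d-2)/4},\qquad N=\mu^{(6-d)/8},\qquad\kappa=\mu^{(2-d)/8},\qquad t_m=\frac{m-\mu}N,
\]
together with $\ell_n=\sqrt{2\log N}$ when $d\le5$. The parabola in \eqref{eq:parabola} equals $e_n\theta t_m^2$. To describe the covariances, let
\[
\Lambda(q)=\begin{pmatrix}4^{-q}&4^{-q}-3^{-q}\\4^{-q}-3^{-q}&4^{-q}-2\cdot3^{-q}+2^{-q}\end{pmatrix}.
\]
For $q>0$, this matrix is positive definite, with determinant $8^{-q}-9^{-q}$. Set
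\begin{align*}
\Omega&=2^{d/2+1}d(d+2)\Big(\int\psi f^2w^2\Big)\Lambda\Big(\frac d2+2\Big)+\frac{dA}B\,\VV\big((bw)(X_1)\big)\begin{pmatrix}1&0\\0&0\end{pmatrix},\\
\gamma(j)&=2^{d/2+1}\sum_{i=1}^d\int\beta(jx_i)\Big(\frac1{x_i}+\frac1{x_{d+1}}\Big)(\psi f^2w^2)(x)\,\rd x,\qquad j\in\Z.
\end{align*}
Since $\beta$ has mean zero, integration by parts gives $\gamma(j)=\OO(1/|j|)$. Since also $|\beta|<\beta(0)$ off the integers, we have $\sup_{j\ne0}|\gamma(j)|<\gamma(0)$.

\begin{proposition}[The two sources of noise]\label{prop:noise}
For $a\in\{1,2\}$, uniformly on $\cM$,
\begin{equation}\label{eq:global}
Q_a(m)=\const+M(m)(1+\oo_{\PP}(1)).
\end{equation}
There are centered random variables $Z_a$ and $\xi_a(m)$ such that, w.h.p., for all $m\in\cI$,
\begin{equation}\label{eq:local}
Q_a(m)=\const+M(m)+e_n\{\kappa Z_at_m+\xi_a(m)+r(m)\},\qquad|r(m)|\le\mu^{-3/8}\Big(1+\frac{(m-\mu)^2}\mu\Big).
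\end{equation}
They satisfy $(Z_1,Z_2)\law\mathcal N(0,\Omega)$ and, uniformly for $m,m'\in\cI$,
\begin{equation}\label{eq:cov}
\CC(\xi_a(m),\xi_{a'}(m'))=\gamma(m-m')\,\Lambda_{aa'}\Big(\frac d2+1\Big)+\OO\Big(\mu^{-1/2}+\frac{|m-m'|}\mu\Big).
\end{equation}
\end{proposition}

The slope $Z_a$ is the term found by Hall and Marron for kernels, and $\xi_a$ is the rebinning noise. Roughly, $\hat m_a$ minimizes $\theta t_m^2+\kappa Z_at_m+\xi_a(m)$. There is one transition at $d=2$, where $\kappa=1$, and another at $d=6$, where $N=1$. With $\Lambda=\Lambda(d/2+1)$, put
\[
\tau_a=\sqrt{\gamma(0)\Lambda_{aa}},\qquad\varrho=\Lambda_{12}/\sqrt{\Lambda_{11}\Lambda_{22}}\in(-1,0).
\]

\begin{theorem}[Limit laws]\label{thm:laws}\leavevmode
\begin{enumerate}
\item[(i)] If $d\le2$, then
\[
\mu^{-(4-d)/4}(\hat m_1-\mo,\ \hat m_2-\mo)\law\mathcal N\big(0,\Omega/(4\theta^2)\big).
\]
\item[(ii)] If $3\le d\le5$, then
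\[
\frac{\ell_n^{1/2}}N(\hat m_1-\mo,\ \hat m_2-\mo)\law\mathcal N\Big(0,\frac1{2\theta}\,\mathrm{diag}(\tau_1,\tau_2)\Big).
\]
\item[(iii)] If $d=6$, let $(\zeta_1(j),\zeta_2(j))_{j\in\Z}$ be a centered stationary Gaussian sequence with covariance matrix $\gamma(j)\Lambda(4)$ at lag $j$. Along any subsequence on which $\{\mu\}\to x$,
\[
\big(\hat m_a-\lfloor\mu\rfloor\big)_{a=1,2}\law\Big(\operatorname*{arg\,min}_{j\in\Z}\big[\theta(j-x)^2+\zeta_a(j)\big]\Big)_{a=1,2}.
\]
\item[(iv)] If $d\ge7$, then $|\hat m_a-\mu|\le\mathrm{dist}(\mu,\Z)+\oo_{\PP}(1)$ for $a=1,2$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Regret of cross-validation]\label{thm:regret}
If $d=1$, then
\[
n\{\ISE(\hat m_2)-\ISE(\hat m_1)\}\law\frac{\Omega_{11}-2\Omega_{12}+\Omega_{22}}{4\theta}\,\chi_1^2.
\]
If $2\le d\le5$, then
\[
n\{\ISE(\hat m_2)-\ISE(\hat m_1)\}=(1+|\varrho|+\oo_{\PP}(1))\,\tau_1\,\mu^{(d-2)/4}\ell_n.
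\]
In the second case, the same formula holds with $|\varrho|$ deleted if $\hat m_2$ is replaced by $\lfloor\mo\rfloor$.
\end{theorem}

Thus cross-validation is drawn toward degrees whose grids happen to increase the ISE. For $d=2$, its regret exceeds that of $\lfloor\mo\rfloor$ by the factor $1+7/(3\sqrt{13})\approx1.65$, whatever $f$ and $w$ are.

\section{Results for averaged cross-validation and pilot selection}\label{sec:results2}

If the target is the MISE-optimal degree, the rebinning noise should be removed. Let $L=\lceil n^{4/(5d+20)}\rceil\asymp\mu^{2/5}$, and let $\bar m$ minimize
\[
\overline{\CV}(m)=L^{-2}\sum_{|j|<L}(L-|j|)\,\CV(m+j)
\]
over those $m$ for which $m\pm L\in\cM$.

\begin{theorem}[Averaging restores the kernel rate]\label{thm:average}
If $d\ge3$, then
\[
\Big|\bar m-\mu+\mu^{(4-d)/4}\frac{Z_2}{2\theta}\Big|\le\frac12+\oo_{\PP}\big(1+\mu^{(4-d)/4}\big).
\]
Hence $\mu^{-1/4}(\bar m-\mu)\law\mathcal N(0,\Omega_{22}/(4\theta^2))$ for $d=3$, $\bar m-\mu=\OO_{\PP}(1)$ for $d=4$, and $|\bar m-\mu|\le1/2+\oo_{\PP}(1)$ for $d\ge5$.
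\end{theorem}

\begin{remark}
Suppose that $f$ has compact support in $\IS$ and $\int b^2>0$. Then Theorems~\ref{thm:laws}--\ref{thm:average} also hold for $w\equiv1$. Indeed, by Lemma~\ref{lem:kernel}(i), replacing $1$ by a smooth cutoff equal to $1$ near the support of $f$ changes $Q_1$, $Q_2$ and $M$ by $\OO(e^{-cm})$.
\end{remark}

If the target is the oracle degree, the rebinning noise should instead be reproduced. Given a pilot estimator $\tilde f$, which may use the same data, let $\tilde m$ minimize $\int(\hat f_{n,m}-\tilde f)^2w$ over $\cM$. Comparison with a pilot is a classical idea; see Devroye \cite{D89} and Hall et al.\ \cite{HMP92}. We require
\begin{equation}\label{eq:pilot}
\|(\tilde f-f)w\|_{C^{d+3}}=\OO_{\PP}(n^{-1/2+\e})\quad\text{for some }0<\e<1/(4d+16).
\end{equation}
To state a matching negative result, consider the local alternatives
\[
f^{(\lambda)}=f\cdot\big[1+\lambda n^{-1/2}(bw-P(bw))\big],\qquad0\le\lambda\le1.
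\]
These are densities for large $n$. Let $\PP_\lambda$ be the law of a sample from $f^{(\lambda)}$, and let $\hat m_1^{(\lambda)}$ be the oracle degree when the target is $f^{(\lambda)}$.

\begin{theorem}[Exact recovery of the oracle degree]\label{thm:oracle}\leavevmode
\begin{enumerate}
\item[(i)] Let $d\ge3$. There is a pilot estimator, depending only on the data and on $d$, that satisfies \eqref{eq:pilot}. For every pilot satisfying \eqref{eq:pilot}, we have $\PP(\tilde m=\hat m_1)\to1$, and moreover
\[
\inf_{0\le\lambda\le1}\PP_\lambda\big(\tilde m=\hat m_1^{(\lambda)}\big)\longrightarrow1.
\]
\item[(ii)] Let $d\le2$. For every sequence of selection rules $\check m$ and every sequence $\delta_n\downarrow0$,
\[
\inf_{0\le\lambda\le1}\PP_\lambda\big(|\check m-\hat m_1^{(\lambda)}|\le\delta_n\mu^{(4-d)/4}\big)\longrightarrow0.
\]
\end{enumerate}
\end{theorem}

By contrast, Theorem~\ref{thm:laws} gives $\PP(\hat m_2=\hat m_1)\to0$ for all $d\le5$. Part (ii) is the analogue of the lower bound in \cite{HM87b}, and it uses the same kind of perturbation. Part (i) shows that this bound is false for $d=3$, where it would have forced an error of $\mu^{1/4}$ degrees. Our pilot uses a kernel of very high order and serves only to prove existence.

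\section{Proof of the results for the oracle and cross-validated degrees}\label{sec:proofs1}

Fix a compact set $\cK\subset\IS$ that contains a neighborhood of $\operatorname{supp}w$. Fix also $f^\circ\in C_c^\infty(\IS)$ equal to $f$ near $\cK$. We often use the relation
\begin{equation}\label{eq:n.mu}
n^{1/2}\mu^{-1-d/4}\longrightarrow(dA/(4B))^{1/2}.
\end{equation}

\begin{proof}[\bf Proof of Proposition~\ref{prop:MISE}]
Let $J\sim\mathrm{Multinomial}(m-1,x)$, let $V$ be independent and uniform on $[0,1]^d$, and put $\Delta=(J+V)/m-x$. By Lemma~\ref{lem:kernel}(i), uniformly on $\operatorname{supp}w$,
\[
f_m(x)=\frac{(m-1+d)!}{(m-1)!\,m^d}\,\EE f^\circ(x+\Delta)+\OO(e^{-cm}).
\]
The vector $m\Delta$ is the sum of $V-x$ and of $m-1$ independent, identically distributed, centered and bounded vectors. Its distribution shows that the mixed moments of $\Delta$ are polynomials in $x$ and $1/m$, and that $\EE|\Delta|^p=\OO(m^{-p/2})$. Also, $\EE\Delta_i=(1/2-x_i)/m$ and $\EE\Delta\Delta^\top=\Sigma_x/m+\OO(m^{-2})$. Taylor's formula with a remainder of order eight gives
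\begin{equation}\label{eq:bias}
f_m=f+m^{-1}b+m^{-2}b_2+m^{-3}b_3+\OO(m^{-4})\quad\text{on }\operatorname{supp}w,
\end{equation}
with $b_2,b_3$ smooth. Next,
\[
M(m)=\int(f_m-f)^2w+n^{-1}\Big(V_m-\int f_m^2w\Big),\qquad V_m=\iint K_m^2(x,y)w(x)f(y)\,\rd x\,\rd y.
\]
The square of a Dirichlet density is a multiple of another one. Therefore
\[
V_m=\sum_kp_k\,c_k\,\EE w(Y_k),\qquad c_k=\frac{((m-1+d)!)^2}{(2m-2+d)!}\prod_{i=1}^{d+1}\binom{2k_i}{k_i},
\]
where $p_k$ is the $P$-mass of the $k$th cube and $Y_k\sim\mathrm{Dirichlet}(2k_1+1,\dots,2k_{d+1}+1)$. The terms with $k/m\notin\cK$ contribute $\OO(e^{-cm})$, by Lemma~\ref{lem:kernel}(i).

For $k/m\in\cK$, each of $m^dp_k$, $m^{-d/2}c_k$ and $\EE w(Y_k)$ has the form $\sum_{j=0}^2m^{-j}\chi_j(k/m)+\OO(m^{-3})$ with smooth $\chi_j$. The leading coefficients are $f$, $\psi$ and $w$. For the first factor this is Taylor's formula, and for the second it is Stirling's series. For the third, expand $w$ around $k/m$. The mixed moments of $Y_k-k/m$ are polynomials in $k/m$ with coefficients analytic in $1/m$ at zero, and $\EE|Y_k-k/m|^6=\OO(m^{-3})$. The coefficients $\chi_j$ of this third factor are supported in $\operatorname{supp}w$.

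For $\chi\in C_c^\infty$, Poisson summation gives $m^{-d}\sum_k\chi(k/m)=\int\chi+\OO(m^{-3})$. Hence $V_m=m^{d/2}(A+A_1m^{-1}+A_2m^{-2}+\OO(m^{-3}))$ for some constants $A_1,A_2$. Together with \eqref{eq:bias}, this yields
\[
M(m)=\bar M(m)+\OO(n^{-1}m^{d/2-3}+m^{-5}),\qquad\bar M(t)=An^{-1}t^{d/2}+Bt^{-2}-n^{-1}\!\int f^2w+R(t),
\]
where $R$ is a fixed linear combination of $n^{-1}t^{d/2-j}$, $n^{-1}t^{-j}$ and $t^{-2-j}$, $j=1,2$. This proves the first claim.

At $\mo$, the function $An^{-1}t^{d/2}+Bt^{-2}$ has first derivative zero and second derivative $2\theta n^{-1}\mo^{d/2-2}\asymp\mo^{-4}$. For $t\asymp\mo$, we have $R'=\OO(\mo^{-4})$, $R''=\OO(\mo^{-5})$ and $\bar M'''=\OO(\mo^{-5})$. So $\bar M'$ has a zero $\mu=\mo+\OO(1)$, and $\bar M''(\mu)=2\theta n^{-1}\mu^{d/2-2}(1+\OO(\mu^{-1}))$. Expanding $\bar M$ around $\mu$ gives \eqref{eq:parabola}.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:noise}]
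\emph{Step 1: the quadratic kernels.} Define
\[
H_{1,m}(y,z)=\int K_m(x,y)K_m(x,z)w(x)\rd x,\qquad J_m(y,z)=w(y)K_m(y,z)+w(z)K_m(z,y),
\]
and $H_{2,m}=H_{1,m}-J_m$. Call $p(\omega,v)$ a \emph{profile} if it is a finite sum of products of a smooth function of $\omega$ supported in $\operatorname{supp}w$, a monomial in $v$, and one of $\phi_1(\omega,v)$, $\phi_2(\omega,v)$. For real $t\ge1$, put
\[
[p]_t(y,z)=t^{d/2}p\Big(\frac{y+z}2,\sqrt t\,(z-y)\Big).
\]
Then $\|[p]_t\|_{(t)}=\OO(1)$. Moreover $t\,\partial_t[p]_t=[\dot p]_t$, where $\dot p=(dp+v\cdot\nabla p)/2$ is again a profile. Let
\[
p_1=g_1=\phi_2,\qquad p_2=\phi_2-2\phi_1,\qquad g_2=\phi_2-\phi_1.
\]
We claim that there are profiles $q_a$, even in $v$, such that for $m\in\cM$,
\begin{equation}\label{eq:H}
H_{a,m}=[wp_a]_m+m^{-1/2}[q_a]_m+m^{-1/2}(s(my)-s(mz))\cdot[w\nabla g_a]_m+E,\qquad\|E\|_{(m)}\prec m^{-1}.
\end{equation}
Put $\omega=(y+z)/2$ and $v=\sqrt m(z-y)$. If $\omega\notin\cK$ or $|v|>\log n$, every term is smaller than any power of $1/n$, by Lemma~\ref{lem:kernel}(i). Otherwise, substitute $x=\omega+u/\sqrt m$ in $H_{1,m}$ and discard the range $|u|>2\log n$ in the same way. Apply Lemma~\ref{lem:kernel}(iii) to both factors and expand $w$ to first order.

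Since $\phi_1(u+v/2)\phi_1(u-v/2)=\phi_2(v)\phi_{1/2}(u)$, the leading term of $m^{-d/2}H_{1,m}$ is $w(\omega)\phi_2(v)$. For the same reason, the terms of order $m^{-1/2}$ that do not involve $s$ integrate to a profile. The terms involving $s$ are $m^{-1/2}w(\omega)$ times
\begin{multline*}
\int\big[s(my)\cdot\nabla\phi_1(u+\tfrac v2)\,\phi_1(u-\tfrac v2)+\phi_1(u+\tfrac v2)\,s(mz)\cdot\nabla\phi_1(u-\tfrac v2)\big]\rd u\\
=(s(my)-s(mz))\cdot\nabla\phi_2(v).
\end{multline*}
Likewise, $m^{-d/2}J_m$ equals $w(\omega)[2\phi_1(v)+m^{-1/2}(s(my)-s(mz))\cdot\nabla\phi_1(v)]$, plus $m^{-1/2}$ times a profile. In both expansions the error is $\OO(m^{-1}\log^Cn)$, and $|y-z|\le m^{-1/2}\log n$. This gives the bound on $E$. Averaging over the exchange of $y$ and $z$ makes $q_a$ even, and \eqref{eq:H} follows. In particular, $\|H_{a,m}\|_{(m)}\prec1$ and $\|J_m\|_{(m)}\prec1$.

\emph{Step 2: Hoeffding's decomposition.} Let $\chi_m=(f_m-f)w$. Expanding the square around $f_m$ gives
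\[
Q_1(m)=M(m)+U(H_{1,m})+2(P_n-P)K_m^*\chi_m+n^{-1}(P_n-P)\big[y\mapsto\tilde H_{1,m}(y,y)\big].
\]
Since $\bar J_m=wf_m+K_m^*(wf)$ and $\int\hat f_{n,m}fw=P_nK_m^*(wf)$, we also have
\[
Q_2(m)-Q_1(m)=\const-2(P_n-P)\chi_m-\frac n{n-1}U(J_m).
\]
By \eqref{eq:bias} and Lemma~\ref{lem:kernel}(ii), both $\chi_m$ and $K_m^*\chi_m$ equal $m^{-1}bw+\OO(m^{-2})$ uniformly. Use $(P_n-P)\chi\prec n^{-1/2}\|\chi\|_\infty$ and Lemma~\ref{lem:moments}. With $\iota_1=1$ and $\iota_2=0$, we obtain
\begin{equation}\label{eq:Hoeffding}
Q_a(m)=\const+M(m)+U(H_{a,m})+\frac{2\iota_a}m(P_n-P)(bw)+r_0(m),\qquad r_0(m)\prec n^{-1/2}M(m).
\end{equation}
Considering $m\le\mu$ and $m\ge\mu$ separately shows that
\begin{equation}\label{eq:relative}
n^{-1}m^{d/4}+n^{-3/2}m^{d/2}+n^{-1/2}m^{-1}\le C\mu^{-d/4}M(m),\qquad m\in\cM.
\end{equation}
Now \eqref{eq:global} follows from Lemma~\ref{lem:moments}.

\emph{Step 3: the local expansion.} For $m\in\cI$, let $\delta=|m-\mu|/\mu$ and
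\[
R_{a,m}(y,z)=(s(my)-s(mz))\cdot[w\nabla g_a]_\mu(y,z).
\]
This function is symmetric, and $\|R_{a,m}\|_{(\mu)}=\OO(1)$. In \eqref{eq:H}, expand around $\mu$ every occurrence of $m$ outside the function $s$. Since $\mu^{-1/2}\delta\le\mu^{-1}+\delta^2$, we get
\[
H_{a,m}=[wp_a]_\mu+\mu^{-1/2}[q_a]_\mu+\frac{m-\mu}\mu[w\dot p_a]_\mu+\mu^{-1/2}R_{a,m}+E',\qquad\|E'\|_{(\mu)}\prec\mu^{-1}+\delta^2.
\]
Define
\begin{equation}\label{eq:def.xi}
\xi_a(m)=n\mu^{-d/4}U(R_{a,m}),\qquad Z_a=n\mu^{-d/4}U([w\dot p_a]_\mu)-2\iota_an\mu^{-1-d/4}(P_n-P)(bw).
\end{equation}
Insert the expansion in \eqref{eq:Hoeffding}, expand $1/m$ around $\mu$, and note that $\kappa t_m=\mu^{-1/2}(m-\mu)$. By Lemma~\ref{lem:moments} and \eqref{eq:n.mu}, we obtain the identity in \eqref{eq:local} with $r(m)\prec\mu^{-1/2}+\mu^{1/2}\delta^2$. This implies the stated bound on $r$.

\emph{Step 4: the covariances.} If $\|G\|_{(\mu)}$ and $\|G'\|_{(\mu)}$ are bounded, then
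\begin{equation}\label{eq:covU}
\CC\big(n\mu^{-d/4}U(G),\,n\mu^{-d/4}U(G')\big)=2\mu^{-d/2}\iint GG'f(y)f(z)\,\rd y\,\rd z+\OO(\mu^{-d/2}).
\end{equation}
Also, $U(G)$ is uncorrelated with every linear statistic. We have $\det\Sigma_\omega=\prod_{i\le d+1}\omega_i$, $(\Sigma_\omega^{-1})_{ii}=1/\omega_i+1/\omega_{d+1}$ and $\dot\phi_\alpha=-\alpha\,\partial_\alpha\phi_\alpha$. Differentiating $\phi_\alpha*\phi_{\alpha'}=\phi_{\alpha+\alpha'}$ and evaluating at $v=0$ gives
\begin{align*}
\int\dot\phi_\alpha\dot\phi_{\alpha'}\,\rd v&=2^{d/2}\psi(\omega)\,\frac{d(d+2)}4\,\alpha\alpha'(\alpha+\alpha')^{-d/2-2},\\
\int\partial_i\phi_\alpha\,\partial_i\phi_{\alpha'}\,\rd v&=2^{d/2}\psi(\omega)\Big(\frac1{\omega_i}+\frac1{\omega_{d+1}}\Big)(\alpha+\alpha')^{-d/2-1}.
\end{align*}
The first identity, \eqref{eq:covU} and \eqref{eq:n.mu} show that the covariance matrix of $(Z_1,Z_2)$ tends to $\Omega$. Asymptotic normality follows from Lemma~\ref{lem:gauss}, applied to the two quadratic statistics and the linear statistic that make up $Z_1$ and $Z_2$.

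By \eqref{eq:covU}, up to $\OO(\mu^{-1/2})$, the covariance in \eqref{eq:cov} equals
\[
2\sum_{i,l=1}^d\iint(s(my_i)-s(mz_i))(s(m'y_l)-s(m'z_l))\,W_{il}(y,z)\,\rd y\,\rd z,
\]
where $W_{il}=\mu^{-d/2}[w\partial_ig_a]_\mu[w\partial_lg_{a'}]_\mu f^\circ(y)f^\circ(z)$. The function $W_{il}$ is symmetric, and its gradient in $(y,z)$ has $L^1$ norm $\OO(\mu^{1/2})$. By Lemma~\ref{lem:saw}(i), every product in which the two factors $s$ involve different scalar variables contributes $\OO(\mu^{-1/2})$. What remains is $4\sum_i\iint s(my_i)s(m'y_i)W_{ii}$. The second identity above gives
\[
\int W_{ii}(y,z)\,\rd z=2^{d/2}\Lambda_{aa'}\Big(\frac d2+1\Big)\Big(\frac1{y_i}+\frac1{y_{d+1}}\Big)(\psi f^2w^2)(y)+\OO(\mu^{-1/2}).
\]
Integrate out the coordinates other than $y_i$ and apply Lemma~\ref{lem:saw}(ii). This proves \eqref{eq:cov}.
\end{proof}

Two lemmas are needed before we prove Theorem~\ref{thm:laws}. Let $\cW=\{m\in\N:|t_m|\le\log n\}$. The first lemma says that the very low values of the rebinning noise occur independently.

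\begin{lemma}\label{lem:extremes}
Let $d\le5$. Uniformly over deterministic levels $u_{a,m}\in[\ell_n-1,\infty]$,
\begin{equation}\label{eq:poisson}
\PP\big(\xi_a(m)\ge-\tau_au_{a,m}\text{ for all }a\in\{1,2\},\,m\in\cW\big)=\exp\Big(-\sum_{a,m}\bar\Phi(u_{a,m})\Big)+\oo(1).
\end{equation}
If $J\subseteq\cW$ is deterministic and $|J|\ge cN$, then $\min_J\xi_a=-\tau_a\ell_n+\oo_{\PP}(1)$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:extremes}]
By Lemma~\ref{lem:gauss}, we may replace $(\xi_a(m))$ by a Gaussian vector with the same covariance, provided that we shift the levels by $\OO(\mu^{-1/9})$. By \eqref{eq:cov}, standardizing this vector multiplies the levels by $1+\OO(\mu^{-1/2})$. Levels above $\log n$ can be replaced by $\infty$ at a total cost $\oo(1)$. For the other levels, the two changes multiply $\bar\Phi(u_{a,m})$ by $1+\oo(1)$ uniformly. This alters the right side of \eqref{eq:poisson} by $\oo(1)$.

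By \eqref{eq:cov}, the correlations between distinct coordinates are at most some $\bar r<1$ in absolute value. They are also $\OO((1+|m-m'|)^{-1}+n^{-c})$. Apply Lemma~\ref{lem:comparison}. The smallest level $u$ satisfies $e^{-u^2}\le N^{-2+\oo(1)}$. Fix $0<\e<2/(1+\bar r)-1$. The pairs with $|m-m'|\le N^\e$ contribute at most $N^{1+\e-2/(1+\bar r)+\oo(1)}=\oo(1)$. There are at most $N^{2+\oo(1)}$ other pairs, and each contributes at most $n^{-c}N^{-2+\oo(1)}$. So the coordinates may be treated as independent. This gives \eqref{eq:poisson}, because $\max\bar\Phi(u_{a,m})\to0$.

Finally, $cN\le|J|\le3N\log n$. Hence $|J|\bar\Phi(\ell_n+x)$ tends to $0$ for fixed $x>0$ and to $\infty$ for fixed $x<0$. The last claim follows.
\end{proof}

Call a random function $Q$ on $\cM$ \emph{regular, with slope $Z$ and noise $\xi_a$}, if it satisfies \eqref{eq:global} and \eqref{eq:local} with $Z$ in place of $Z_a$. Here we require $Z=\OO_{\PP}(1)$ if $d\le2$, and $Z=\OO_{\PP}(\mu^{1/8-c})$ if $d\ge3$. In the second case, $\kappa Z=\OO_{\PP}(n^{-c})$.

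\begin{lemma}\label{lem:argmin}
Let $\hat m$ minimize a regular function $Q$.
\begin{enumerate}
\item[(i)] If $d\le2$, then $\hat m-\mu=\mu^{(4-d)/4}\{-Z/(2\theta)+\oo_{\PP}(1)\}$.
\item[(ii)] If $2\le d\le6$, then $\hat m\in\cW$ w.h.p., and uniformly on $\cW$,
\[
Q(m)=\const+e_n\{\theta t_m^2+\kappa Zt_m+\xi_a(m)+\OO_{\PP}(n^{-c})\}.
\]
\item[(iii)] If $d=6$, then $\hat m-\mu=\OO_{\PP}(1)$. If $d\ge7$, then $|\hat m-\mu|\le\mathrm{dist}(\mu,\Z)+\oo_{\PP}(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:argmin}]
By \eqref{eq:global} and Proposition~\ref{prop:MISE}, $\hat m/\mu\to1$ in probability. Combine \eqref{eq:parabola} with \eqref{eq:local}, and use $N^2\le\mu^{5/4}$. W.h.p., uniformly on $\cI$,
\begin{equation}\label{eq:master}
\frac{Q(m)-\const}{e_n}=\theta t_m^2\Big\{1+\OO\Big(\frac{|m-\mu|}\mu+\mu^{-1/8}\Big)\Big\}+\kappa Zt_m+\xi_a(m)+\OO\Big(\mu^{-3/8}+\frac1{\mu N^2}\Big).
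\end{equation}
Also, $\max_{\cI}|\xi_a|=\OO_{\PP}(\sqrt{\log n})$ by Lemma~\ref{lem:gauss}. Let $m_0$ be an integer nearest to $\mu$, and write $\hat t=t_{\hat m}$. For $d\le6$, the inequality $Q(\hat m)\le Q(m_0)$ gives
\[
\theta\hat t^2(1+\oo_{\PP}(1))\le\kappa|Z|(|\hat t|+1)+\OO_{\PP}(\sqrt{\log n}).
\]
This proves (ii). It also shows that $\hat t=\OO_{\PP}(\kappa)$ when $d=1$.

For $d=1$, put $y=t_m/\kappa$ and note that $e_n\kappa^2=1/n$. Uniformly for bounded $y$, \eqref{eq:master} reads
\begin{equation}\label{eq:d1}
nQ(m)=\const+\theta y^2+Zy+\oo_{\PP}(1).
\end{equation}
The values of $y$ form a grid whose mesh tends to zero, and $N\kappa=\mu^{(4-d)/4}$. So (i) holds.

For $d=2$, we have $\kappa=1$. Put $t^*=-Z/(2\theta)$, fix $R>0$, and cut $[-R,R]$ into finitely many intervals of length $\e$. By Lemma~\ref{lem:extremes}, the minimum of $\xi_a$ over each corresponding block of degrees equals $\min_{\cW}\xi_a+\oo_{\PP}(1)$. On the event $|t^*|\le R$, compare $\hat m$ with the minimizer of $\xi_a$ on the block containing $t^*$. By (ii), $(\hat t-t^*)^2\le\e^2+\oo_{\PP}(1)$. Letting $\e\to0$ and $R\to\infty$ proves (i).

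For $d=6$, we have $N=1$. Let $R$ be large. By (ii), outside an event of probability $\oo(1)$, the inequality $|\hat m-\mu|\ge R$ forces one of two things. Either $\xi_a(m_0)>\theta R^2/4$, or $\xi_a(m)<-\theta(m-\mu)^2/2$ for some $m\in\cW$ with $|m-\mu|\ge R$. By Chebyshev's inequality, these events have total probability $\OO(R^{-3})$.

For $d\ge7$, we have $N=\OO(n^{-c})$. Multiplying \eqref{eq:master} by $N^2$ and using $Q(\hat m)\le Q(m_0)$ gives
\[
(\hat m-\mu)^2(1+\oo_{\PP}(1))\le(m_0-\mu)^2+\oo_{\PP}(1)(1+|\hat m-\mu|).
\]
This proves (iii).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:laws}]
Parts (i) and (iv) follow from Proposition~\ref{prop:noise} and Lemma~\ref{lem:argmin}.

For (iii), Lemma~\ref{lem:gauss} and \eqref{eq:cov} show that the finite-dimensional distributions of $(\xi_a(\lfloor\mu\rfloor+j))_{a,j}$ converge to those of $(\zeta_a(j))_{a,j}$. The limiting criteria tend to infinity with $|j|$, by the Borel--Cantelli lemma. Their minimizers are almost surely unique, since $\gamma(j)<\gamma(0)$ for $j\ne0$. The claim now follows from parts (ii) and (iii) of Lemma~\ref{lem:argmin}.

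For (ii), put $Y_a(m)=\theta t_m^2+\xi_a(m)$. By Lemma~\ref{lem:argmin}(ii), w.h.p.\ $\hat m_a$ minimizes over $\cW$ a function that is uniformly within $\OO_{\PP}(n^{-c})$ of $Y_a$. Let $z_m=\ell_n^{1/2}t_m$, and define $u_a$ by
\[
\bar\Phi(u_a)=\frac{\ell_n^{1/2}}N\Big(\frac\theta{\pi\tau_a}\Big)^{1/2}.
\]
Then $u_a=\ell_n+\oo(1)$. For $J\subseteq\cW$, let
\[
\nu_a(J)=\bar\Phi(u_a)\sum_{m\in J}e^{-\theta z_m^2/\tau_a},\qquad T_a(J)=-\ell_n\Big(u_a+\tau_a^{-1}\min_JY_a\Big).
\]
The points $z_m$ have spacing $\ell_n^{1/2}/N\to0$. Thus $\nu_a(J)$ is a Riemann sum for the $\mathcal N(0,\tau_a/(2\theta))$ density, and $\nu_a(\cW)\to1$.

The event $T_a(J)\le x$ has the form considered in \eqref{eq:poisson}, with levels $u_a+(x+\theta z_m^2/\tau_a)/\ell_n$ for $m\in J$. The ratio $\bar\Phi(u_a+y/\ell_n)/\bar\Phi(u_a)$ tends to $e^{-y}$ locally uniformly. For large $n$, it is at most $e^{-y/2}$ for all $y\ge0$. Hence the sum of $\bar\Phi$ over these levels is $e^{-x}\nu_a(J)+\oo(1)$. Lemma~\ref{lem:extremes} now yields the following statement.
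\begin{quote}
$(*)$ If $J_1,J_2\subseteq\cW$ are deterministic and $\nu_a(J_a)\to\alpha_a\in(0,1)$, then the four variables $T_a(J_a)$ and $T_a(\cW\setminus J_a)$, $a=1,2$, converge jointly to independent variables with distribution functions $\exp(-\alpha_ae^{-x})$ and $\exp(-(1-\alpha_a)e^{-x})$.
\end{quote}
For each $a$, the first of these two Gumbel variables exceeds the second with probability $\alpha_a$, and ties have probability zero. Since $\ell_nn^{-c}\to0$, we get $\PP(\hat m_1\in J_1,\ \hat m_2\in J_2)\to\alpha_1\alpha_2$. Taking $J_a=\{m\in\cW:z_m\le x_a\}$ proves (ii).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:regret}]
For $d=1$, \eqref{eq:d1} and Lemma~\ref{lem:argmin}(i) show that $n$ times the regret equals $(Z_1-Z_2)^2/(4\theta)+\oo_{\PP}(1)$.

Let $2\le d\le5$. Theorem~\ref{thm:laws} gives $t_{\hat m_a}=\OO_{\PP}(1)$. By Lemma~\ref{lem:argmin}(ii), the regret is therefore $e_n\{\xi_1(\hat m_2)-\xi_1(\hat m_1)+\OO_{\PP}(1)\}$. Compare $\hat m_a$ with the minimizer of $\xi_a$ on $\{|t_m|\le1\}$. Lemma~\ref{lem:extremes} gives
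\[
\xi_a(\hat m_a)=-\tau_a\ell_n+\OO_{\PP}(1).
\]
Since $\xi_1(\lfloor\mo\rfloor)=\OO_{\PP}(1)$, the claim about $\lfloor\mo\rfloor$ follows.

It remains to evaluate $\xi_1(\hat m_2)$. For fixed $\lambda\in\R$, the variables $\xi_2(m)+\lambda\xi_1(m)$ have variance $\tau(\lambda)^2+\OO(\mu^{-1/2})$, where $\tau(\lambda)^2=\tau_2^2+2\lambda\varrho\tau_1\tau_2+\lambda^2\tau_1^2$. By Lemma~\ref{lem:gauss} and a union bound, their minimum over $\cW$ is at least $-\tau(\lambda)(\ell_n+1)$ w.h.p. Evaluating at $\hat m_2$ gives
\[
\lambda\,\xi_1(\hat m_2)/\ell_n\ge\tau(0)-\tau(\lambda)-\oo_{\PP}(1).
\]
Let $\lambda$ tend to zero from each side. We find that $\xi_1(\hat m_2)/\ell_n\to-\tau'(0)=|\varrho|\tau_1$ in probability.
\end{proof}

\section{Proof of the results for averaged cross-validation and pilot selection}\label{sec:proofs2}

\begin{proof}[\bf Proof of Theorem~\ref{thm:average}]
Since $L=\oo(\mu)$, averaging \eqref{eq:global} shows that $\bar m/\mu\to1$ in probability. The averaging weights have mean zero and variance $(L^2-1)/6$. Average \eqref{eq:master}, multiply by $N^2$, and compare $\bar m$ with an integer nearest to $\mu$. For $d\ge3$, we have $N^2\sqrt{\log n}=\oo(L^2)$ and $N\kappa=\oo(L)$. It follows that $\bar m-\mu=\oo_{\PP}(L)$.

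Now consider the increments
\[
D(m)=\overline{\CV}(m+1)-\overline{\CV}(m)=L^{-2}\sum_{j=1}^L\{\CV(m+j)-\CV(m+j-L)\},\qquad|m-\mu|\le L.
\]
We insert \eqref{eq:parabola} and \eqref{eq:local} in $N^2D(m)/e_n$. The parabola contributes $2\theta(m+1/2-\mu)$, and the slope contributes $\mu^{(4-d)/4}Z_2$. The remainder in \eqref{eq:parabola} contributes $\OO(L^2/\mu)=\oo(1)$.

By \eqref{eq:cov}, an average of $L$ consecutive values of $\xi_2$ has variance $\OO(L^{-1}\log n)$. By Lemma~\ref{lem:gauss}, the largest such average in absolute value is $\OO_{\PP}(\mu^{-1/9})$. Hence $\xi_2$ and $r$ together contribute $\OO_{\PP}(N^2L^{-1}\mu^{-1/9})$. This is $\oo_{\PP}(\mu^{(4-d)/4})$, because $2/5+1/9>1/2$. Therefore, uniformly,
\[
N^2D(m)/e_n=2\theta(m+\tfrac12-\mu)+\mu^{(4-d)/4}Z_2+\oo_{\PP}(1+\mu^{(4-d)/4}).
\]
The theorem follows from $D(\bar m-1)\le0\le D(\bar m)$.
\end{proof}

Both parts of Theorem~\ref{thm:oracle} rest on the next lemma. It says that a small smooth change of the target alters the slope and leaves the rebinning noise intact.

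\begin{lemma}\label{lem:target}
Let $\tilde f$ be a possibly random function satisfying \eqref{eq:pilot}, and put $\chi=(\tilde f-f)w$. Then $Q(m)=\int(\hat f_{n,m}-\tilde f)^2w$ satisfies \eqref{eq:global} and \eqref{eq:local} with noise $\xi_1$ and slope
\[
Z=Z_1+2n\mu^{-1-d/4}\int b\chi.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:target}]
We have $Q(m)=\const+Q_1(m)-2\int(\hat f_{n,m}-f)\chi$. By \eqref{eq:bias},
\[
\int(\hat f_{n,m}-f)\chi=(P_n-P)\chi+\frac1m\int b\chi+\OO(m^{-2}\|\chi\|_\infty)+(P_n-P)(K_m^*\chi-\chi).
\]
Expand $\chi$ in the Fourier basis $E_k(x)=e^{2\pi\mathrm i\,k\cdot x}$ of the unit cube. The last term is then at most $C\|\chi\|_{C^{d+3}}S_m$ in absolute value, where
\[
S_m=\sum_{k\in\Z^d}(1+|k|)^{-d-3}\,\big|(P_n-P)(K_m^*E_k-E_k)\big|.
\]
By Lemma~\ref{lem:kernel}(ii) and Minkowski's inequality, $S_m\prec n^{-1/2}m^{-1}$. This bound does not require $\chi$ to be independent of the data.

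The restriction on $\e$ gives $n^\e=\OO(\mu^{1/8-c})$. So \eqref{eq:global} follows from \eqref{eq:relative}. On $\cI$, expanding $1/m$ around $\mu$ produces the stated slope. The remaining terms add to $r(m)$ at most
\[
\OO_{\PP}(n^{-1/2+\e})\,e_n^{-1}\big(\mu^{-2}+\mu^{-3}(m-\mu)^2\big)=\OO_{\PP}(\mu^{-3/8-c})\big(1+(m-\mu)^2/\mu\big).
\]
Together with the bound in Step~3 of the proof of Proposition~\ref{prop:noise}, this gives \eqref{eq:local}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:oracle}]
Let $\sigma^2=\VV((bw)(X_1))$. The likelihood ratio $\rd\PP_\lambda/\rd\PP$ has second moment $(1+\lambda^2\sigma^2/n)^n$. By the Cauchy--Schwarz inequality, every event $F$ satisfies
\begin{equation}\label{eq:contiguity}
\PP_\lambda(F)^2\le e^{\sigma^2}\,\PP(F).
\end{equation}

(i) Fix $\e$ as in \eqref{eq:pilot} and let $h=n^{-2\e/(5d+8)}$. Let $\tilde f$ be the kernel estimator with bandwidth $h$ and a $C_c^\infty$ kernel of order $r$, where $r$ is so large that $h^r\le n^{-1/2}$. On $\operatorname{supp}w$, its bias is $\OO(h^r)$ in $C^{d+3}$. In the Sobolev space $H^{2d+4}(\R^d)$, which embeds in $C^{d+3}$, we have
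\[
\EE\|\tilde f-\EE\tilde f\|^2=\OO(n^{-1}h^{-5d-8})=\OO(n^{-1+2\e}).
\]
So \eqref{eq:pilot} holds.

Now let $\tilde f$ be any pilot satisfying \eqref{eq:pilot}. By Lemma~\ref{lem:target}, $\tilde m$ and $\hat m_1$ minimize two regular functions with the same noise $\xi_1$.

Suppose that $3\le d\le5$. W.h.p., each of the two degrees minimizes over $\cW$ a function that is uniformly within $\OO_{\PP}(n^{-c})$ of $Y_1$. It suffices to show that the gap $\Delta$ between the two smallest values of $Y_1$ exceeds $1/\log n$ w.h.p. Let $J$ be a uniformly random subset of $\cW$, independent of the data. Given the data, $J$ contains exactly one of the two best degrees with probability $1/2$. In that case, $|T_1(J)-T_1(\cW\setminus J)|=\ell_n\Delta/\tau_1$. The atoms of $\nu_1$ tend to zero uniformly, so $\nu_1(J)\to1/2$ in probability. Applying $(*)$ conditionally on $J$, we get
\[
\PP\Big(\Delta\le\frac1{\log n}\Big)\le2\,\PP\Big(|T_1(J)-T_1(\cW\setminus J)|\le\frac{\ell_n}{\tau_1\log n}\Big)\longrightarrow0.
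\]

Suppose that $d\ge6$. By Lemma~\ref{lem:argmin}(iii), we may restrict attention to $|m-\mu|\le R$ with $R$ fixed. By \eqref{eq:local}, both criteria are then of the form $\const+M(m)+e_n\{\xi_1(m)+\OO_{\PP}(n^{-c})\}$. For each fixed lag $m-m'\ne0$, the difference $\xi_1(m)-\xi_1(m')$ has a nondegenerate normal limit. Hence
\[
\sup_x\PP\big(|\xi_1(m)-\xi_1(m')-x|\le1/\log n\big)\longrightarrow0.
\]
So the two criteria rank these finitely many degrees in the same order w.h.p.

This proves $\PP(\tilde m=\hat m_1)\to1$. For any sequence $\lambda_n\in[0,1]$, the deterministic function $f^{(\lambda_n)}$ also satisfies \eqref{eq:pilot}. Hence $\tilde m=\hat m_1=\hat m_1^{(\lambda_n)}$ w.h.p.\ under $\PP$, and by \eqref{eq:contiguity} also under $\PP_{\lambda_n}$. This proves (i).

(ii) First, $\sigma^2>0$. Otherwise $bw$ would be constant on the closure of $\{f>0\}$ in $\IS$, and it vanishes outside that closure. A continuous function with at most two values on the connected set $\IS$ is constant. As $w$ has compact support, we would get $bw\equiv0$, which contradicts $B>0$.

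Apply Lemma~\ref{lem:target} to $\tilde f=f^{(\lambda)}$, for which $\int b\chi=\lambda n^{-1/2}\sigma^2$. The slope is $\OO_{\PP}(1)$. By Lemma~\ref{lem:argmin}(i) and \eqref{eq:n.mu}, under $\PP$,
\[
\mu^{-(4-d)/4}\big(\hat m_1^{(\lambda)}-\hat m_1\big)\longrightarrow-\frac{\lambda\sigma^2}\theta\Big(\frac{dA}{4B}\Big)^{1/2}\quad\text{in probability}.
\]
Let $F_\lambda$ be the event in (ii), and fix $k\in\N$. The events $F_{1/k},F_{2/k},\dots,F_1$ have pairwise intersections of $\PP$-probability $\oo(1)$. So one of them has $\PP$-probability at most $1/k+\oo(1)$. By \eqref{eq:contiguity}, $\limsup_n\inf_\lambda\PP_\lambda(F_\lambda)\le(e^{\sigma^2}/k)^{1/2}$. Let $k\to\infty$.
\end{proof}

\section{Technical lemmas and tools}\label{sec:tools}

The first lemma describes the kernel. Its third part is a local limit theorem in which the rounding error is kept explicit.

\begin{lemma}\label{lem:kernel}\leavevmode
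\begin{enumerate}
\item[(i)] For $m\ge2$, $x\in\cS$ and $y\in\IS$, we have $K_m(x,y)\le Cm^de^{-cm|x-y|^2}$.
\item[(ii)] We have $\|K_m^*\chi\|_\infty\le\|\chi\|_\infty$ and $\|K_m^*\chi-\chi\|_\infty\le Cm^{-1}\|\chi\|_{C^2}$.
\item[(iii)] There is a polynomial $q_\omega(u,v)$, with coefficients smooth in $\omega\in\IS$, for which the following holds. Let $x=\omega+u/\sqrt m$ and $y=\omega+v/\sqrt m$. Uniformly for $m\in\cM$, $\omega\in\cK$ and $|u|,|v|\le2\log n$,
\[
m^{-d/2}K_m(x,y)=\phi_1(u-v)\Big(1+\frac{q_\omega(u,v)}{\sqrt m}\Big)+\frac{s(my)\cdot\nabla\phi_1(u-v)}{\sqrt m}+\OO\Big(\frac{\log^Cn}m\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:kernel}]
Up to a factor $\OO(m^d)$, $K_m(x,y)$ is the probability that a $\mathrm{Multinomial}(m-1,x)$ vector equals $k$. Since $|k_i-(m-1)x_i|\ge m|y_i-x_i|-1$, part (i) follows from Hoeffding's inequality. The function $K_m(\cdot,y)$ is a Dirichlet density with mean $y+\OO(1/m)$ and covariance $\OO(1/m)$. This gives (ii).

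For (iii), let $z=y-s(my)/m$ be the center of the cube containing $y$. Then $k_i+1=mz_i+\alpha_i$, where $\alpha_i=1/2$ for $i\le d$ and $\alpha_{d+1}=d/2$. Stirling's formula gives
\[
K_m(x,y)=\Big(\frac m{2\pi}\Big)^{d/2}\prod_{i=1}^{d+1}z_i^{-1/2}\Big(\frac{x_i}{z_i}\Big)^{mz_i+\alpha_i-1}(1+\OO(m^{-1})).
\]
Write $z=\omega+v'/\sqrt m$ and expand the logarithm of the product in powers of $m^{-1/2}$. The term of order $m^{1/2}$ vanishes, because $\sum_{i\le d+1}(x_i-z_i)=0$. For the term of order one, use $\sum_{i\le d+1}u_i^2/\omega_i=u^\top\Sigma_\omega^{-1}u$, where $u_{d+1}=-\sum_{i\le d}u_i$. The term of order $m^{-1/2}$ is a cubic polynomial $q_\omega(u,v')$. Thus
\[
m^{-d/2}K_m(x,y)=\phi_1(u-v')\{1+m^{-1/2}q_\omega(u,v')\}+\OO(m^{-1}\log^Cn).
\]
Finally, substitute $v'=v-s(my)/\sqrt m$ and expand once more.
\end{proof}

The second lemma is the source of the covariance function $\gamma$.

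\begin{lemma}\label{lem:saw}
Let $m,m'\in\N$ and $j=m'-m$.
\begin{enumerate}
\item[(i)] If $W\in C_c^1(\R^k)$ and $i\ne l$, then $\big|\int s(mx_i)s(m'x_l)W(x)\rd x\big|\le m^{-1}\int|\partial_iW|$.
\item[(ii)] If $W\in C^1([0,1])$, then
\[
\int_0^1s(mt)s(m't)W(t)\,\rd t=\frac12\int_0^1\beta(jt)W(t)\,\rd t+\OO\Big(\frac{1+|j|}m\,\|W\|_{C^1}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:saw}]
Part (i) follows by integrating by parts in $x_i$, since $\beta(mt)/(2m)$ is a primitive of $s(mt)$.

For (ii), write $t=(k+u)/m$ with $k$ an integer and $0<u\le1$. Then $s(mt)=s(u)$ and $s(m't)=s(u+jk/m+ju/m)$. Dropping $ju/m$ changes the second factor by at most $|j|/m$, except on a set of $u$ of measure at most $2|j|/m$. Replace $W(t)$ by $W(k/m)$ and use $\int_0^1s(u)s(u+x)\rd u=\beta(x)/2$. The result is a Riemann sum of mesh $1/m$ for the integral on the right. Its integrand has Lipschitz constant $\OO((1+|j|)\|W\|_{C^1})$.
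\end{proof}

The next two lemmas concern degenerate $U$-statistics. They use two standard bounds, valid for $p\ge2$. By Bernstein's inequality, a sum of independent centered variables bounded by $b$, with total variance $\sigma^2$, has $L^p$ norm at most $C_p(\sigma+b)$. By Burkholder's inequality, martingale differences $D_j$ satisfy $\|\sum D_j\|_{L^p}^2\le C_p\sum\|D_j\|_{L^p}^2$.

\begin{lemma}\label{lem:moments}
For $m\ge1$, we have $U(G)\prec(n^{-1}m^{d/4}+n^{-3/2}m^{d/2})\|G\|_{(m)}$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:moments}]
Assume that $\|G\|_{(m)}=1$. Then $\|\tilde G\|_{(m)}\le C$, so that $|\tilde G|\le Cm^{d/2}$ and $\int\tilde G(y,z)^2f(z)\rd z\le Cm^{d/2}$. The variables $D_j=\sum_{i<j}\tilde G(X_i,X_j)$ are martingale differences. Conditioning on $X_j$ gives $\|D_j\|_{L^p}\le C_p(n^{1/2}m^{d/4}+m^{d/2})$. Now apply Burkholder's inequality.
\end{proof}

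The following Gaussian approximation combines the smooth maximum, as used by Chernozhukov et al.\ \cite{CCK13}, with exchangeable pairs for $U$-statistics, as in D\"obler and Peccati \cite{DP19}. Imai and Koike \cite{IK25} prove much more general results along these lines. We give a short proof of the case that we need.

\begin{lemma}\label{lem:gauss}
Let $W=(W_1,\dots,W_D)$ with $D\le n^C$. Suppose that each $W_k$ is either $n\mu^{-d/4}U(G_k)$ with $\|G_k\|_{(\mu)}\le C$, or $n^{1/2}(P_n-P)\chi_k$ with $\|\chi_k\|_\infty\le C$. Let $W'$ be centered Gaussian with the same covariance, and let $\e_n=\mu^{-1/9}$. Then, uniformly in $x\in(-\infty,\infty]^D$,
\[
\PP(W'\le x-\e_n)-\oo(1)\le\PP(W\le x)\le\PP(W'\le x+\e_n)+\oo(1),
\]
where the inequalities between vectors are coordinatewise. In particular, if all the variances are at most $\sigma^2$, then $\max_k|W_k|\le C\sigma\sqrt{\log n}+\e_n$ w.h.p.
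\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:gauss}]
Let $(X_i')$ be an independent copy of the sample, and let $\Delta_iW$ be the change in $W$ when $X_i$ is replaced by $X_i'$. Put $q_k=2$ if $W_k$ is quadratic and $q_k=1$ if it is linear. Then $\sum_i\EE[\Delta_iW_k\mid X_1,\dots,X_n]=-q_kW_k$. By exchangeability, every measurable $h$ that is bounded on bounded sets satisfies
\begin{equation}\label{eq:stein}
\EE[W_kh(W)]=\frac1{2q_k}\sum_i\EE\big[\Delta_iW_k\,\{h(W+\Delta_iW)-h(W)\}\big].
\end{equation}
In particular, $V_{kl}=(2q_k)^{-1}\sum_i\Delta_iW_k\,\Delta_iW_l$ has mean $\CC(W_k,W_l)$. We claim that
\begin{equation}\label{eq:increments}
\Delta_iW_k\prec n^{-1/2},\qquad V_{kl}-\EE V_{kl}\prec\mu^{-d/4}.
\end{equation}
The first bound is clear for linear $W_k$. For quadratic $W_k$,
\[
\Delta_iW_k=2n^{-1}\mu^{-d/4}\sum_{j\ne i}\{\tilde G_k(X_i',X_j)-\tilde G_k(X_i,X_j)\}.
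\]
The bound follows by conditioning on $(X_i,X_i')$, since $\mu^{d/2}\le n$.

For the second bound, resample one pair $(X_j,X_j')$. The term $i=j$ of $V_{kl}$ changes by $\prec n^{-1}$. For $i\ne j$, a linear $\Delta_iW_k$ does not change. For quadratic $W_k$, the sum over $i\ne j$ of the absolute changes in $\Delta_iW_k$ is at most $2n^{-1}\mu^{-d/4}$ times a sum of four variables distributed as $\sum_{i\ne j}|\tilde G_k(X_i,X_j)|$. Given $X_j$, these summands are independent, have bounded means, and are at most $C\mu^{d/2}\le Cn$. So each of the four variables is $\prec n$. Hence $V_{kl}$ changes by $\prec n^{-1}+n^{-1/2}\mu^{-d/4}$. Burkholder's inequality for the Doob martingale of $V_{kl}$ proves \eqref{eq:increments}.

For a smooth function $\varphi$ on $\R^D$, let $|\varphi|_r=\sup_y\sum_{k_1,\dots,k_r}|\partial_{k_1}\cdots\partial_{k_r}\varphi(y)|$. Take $W'$ independent of everything else, and put $W(t)=\sqrt t\,W+\sqrt{1-t}\,W'$. Differentiate $\EE\varphi(W(t))$. Apply Gaussian integration by parts to $W'$, and apply \eqref{eq:stein} and Taylor's formula to $W$. This gives
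\[
\frac{\rd}{\rd t}\EE\varphi(W(t))=\frac12\sum_{k,l}\EE\big[(V_{kl}-\EE V_{kl})\,\partial_k\partial_l\varphi(W(t))\big]+\OO\Big(|\varphi|_3\sum_i\EE\max_k|\Delta_iW_k|^3\Big).
\]
By \eqref{eq:increments}, $|\EE\varphi(W)-\EE\varphi(W')|\prec|\varphi|_2\,\mu^{-d/4}+|\varphi|_3\,n^{-1/2}$.

Discard the coordinates with $x_k=\infty$. Let $g:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Take
\[
\varphi(y)=g\Big(\frac1{\lambda\e_n}\log\sum_ke^{\lambda(y_k-x_k)}\Big),\qquad\lambda=\frac{2\log(D+1)}{\e_n}.
\]
Then $\mathbf 1\{y\le x\}\le\varphi(y)\le\mathbf 1\{y\le x+\e_n\}$, and direct differentiation gives $|\varphi|_r\prec\e_n^{-r}$ for $r\le3$. The error is therefore $\prec\mu^{2/9-d/4}+\mu^{1/3}n^{-1/2}$, which tends to zero at a polynomial rate. This proves the upper bound. Replacing $x$ by $x-\e_n$ proves the lower bound. For the last claim, apply the lower bound to $(W,-W)$ and use a union bound.
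\end{proof}

The last tool is the normal comparison lemma; see \cite[Theorem~4.2.1 and its corollaries]{LLR83}.

\begin{lemma}[Normal comparison]\label{lem:comparison}
Let $(\zeta_i)$ be a finite Gaussian vector with standard normal coordinates and correlations $|r_{ij}|\le\bar r<1$ for $i\ne j$. If $u=\min_iu_i>0$, then
\[
\Big|\PP(\zeta_i\le u_i\text{ for all }i)-\prod_i(1-\bar\Phi(u_i))\Big|\le C(\bar r)\sum_{i<j}|r_{ij}|\exp\Big(-\frac{u^2}{1+|r_{ij}|}\Big).
\]
\end{lemma}

\end{document}
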